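# A Short Existence Proof for Three-Way Clustering, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the theorem of Campagner and Ciucci that some three-way clustering algorithm satisfies Scale Invariance, Almost Richness and Consistency. Their statement leaves Consistency unweakened, whereas their proof restricts it to objects in core regions. We show that the unweakened statement is false on every set of at least four objects, so it cannot be proved at full strength. After making the restriction to core regions precise, we give a short constructive proof of the restricted statement for every finite set, with the other two axioms unchanged. The algorithm only compares distances, and it runs in polynomial rather than exponential time.

**Keywords:** Three-way clustering · Rough clustering · Clustering axioms · Learning theory

## 1 Introduction

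Clustering is the task of dividing a set of objects into groups of similar ones. In three-way clustering [12] and rough clustering [10], each group has a core of certain members and a fringe of possible members, so that some assignments may be left undecided.

Kleinberg [7] proved that no algorithm which returns ordinary partitions is at once scale invariant, rich and consistent. Later work has avoided this obstruction by fixing the number of clusters [13], by axiomatizing quality measures [2], by weakening Consistency [5,8,11], or by returning hierarchies [9].

Campagner and Ciucci [4] brought the question to three-way clustering. They introduced an axiom of Almost Richness, and their main result [4, Theorem 4] asserts that it is compatible with Scale Invariance and Consistency. Their argument, the only one we know of, computes the Pareto front of a two-component quality measure over all partitions.

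That result has two readings. Before the theorem, Consistency is said not to be weakened. In the proof, it is claimed only for pairs of objects in core regions, and this claim is neither formalized nor verified.

In this article, we treat both readings. Under the first, the theorem is **false** for four or more objects (Theorem 2). Under the second, formalized so that the pairs compared lie in the core regions of both outputs, it is true and has a proof of a few lines (Theorem 3). This formalization is ours, and we show that using the core regions of only one output makes the theorem false again. Section 2 fixes the definitions; Sect. 3 contains the results, whose proofs rely on no earlier theorem; Sect. 4 lists some open problems.

## 2 Background

### 2.1 Formal Theory of Clustering

Throughout, $X$ is a finite set of $n \geq 2$ objects. A *distance function* is a symmetric map $d : X \times X \to [0,\infty)$ that vanishes exactly on the diagonal. We write $\mathcal{D}_X$ for the set of distance functions and $\Pi(X)$ for the set of partitions of $X$. The notation $x \sim_\pi y$ means that $x$ and $y$ lie in the same block of $\pi$.

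The one-block partition and the partition into singletons are *trivial*, and $\hat\Pi(X)$ is the set of all other partitions. Thus, a partition is non-trivial exactly when it joins some pair of distinct objects and separates some other pair.

**Definition 1.** A *(hard) clustering algorithm* is a computable map $c : \mathcal{D}_X \to \Pi(X)$.

As usual, we assume that distances can be compared exactly. Kleinberg's axioms are the following.

**Axiom 1 (Scale Invariance).** *$c(\alpha d) = c(d)$ for all $d \in \mathcal{D}_X$ and $\alpha > 0$.*

**Axiom 2 (Richness).** *Every $\pi \in \Pi(X)$ equals $c(d)$ for some $d \in \mathcal{D}_X$.*

**Axiom 3 (Consistency).** *Call $d'$ a $\pi$-transformation of $d$ if*

$$d'(x,y) \leq d(x,y) \quad \text{whenever } x \sim_\pi y, \tag{1}$$

$$d'(x,y) \geq d(x,y) \quad \text{whenever } x \not\sim_\pi y. \tag{2}$$

*If $c(d)$ is the partition $\pi$ and $d'$ is a $\pi$-transformation of $d$, then $c(d') = \pi$.*

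**Theorem 1 ([7]).** *No hard clustering algorithm satisfies Axioms 1, 2 and 3.*

### 2.2 Three-Way Clustering and Related Formalisms

A *three-way clustering* $\mathcal{O}$ is a finite indexed family of clusters $O_i = (Core_i, Fringe_i)$, each a pair of disjoint subsets of $X$. The sets $Core_i \cup Fringe_i$ are non-empty and cover $X$, and an object in the core of one cluster occurs in no other cluster. As in [4], the term includes rough clusterings and orthopartitions [3], so cores may be empty.

We write $Core(\mathcal{O})$ for the union of the cores, and $x \sim_{\mathcal{O}} y$ if some core contains both $x$ and $y$. A partition is identified with the three-way clustering whose cores are its blocks and whose fringes are empty. A *three-way clustering algorithm* is a computable map from $\mathcal{D}_X$ to the three-way clusterings of $X$.

Following [4], $\Sigma(\mathcal{O})$ is the set of partitions $\pi$ such that every $Core_i \cup Fringe_i$ contains a block of $\pi$. A clustering with $\Sigma(\mathcal{O}) = \Pi(X)$ is *vacuous*. We fix the vacuous clustering $\mathcal{O}_v$ that consists of $n$ clusters equal to $(\emptyset, X)$. It is both a rough clustering and an orthopartition, and $Core(\mathcal{O}_v) = \emptyset$.

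**Remark.** *One may instead define $\Sigma(\mathcal{O})$ as the set of partitions obtained by assigning each object to one cluster in which it occurs. All the proofs below hold unchanged for this definition. If one keeps the definition of [4] but insists on non-empty cores, then the single cluster $(\{x_0\}, X \setminus \{x_0\})$ can serve as $\mathcal{O}_v$. Indeed, we only need $\mathcal{O}_v$ to be vacuous and to have no two distinct core objects.*

## 3 Formal Theory of Three-Way Clustering

Our goal is to determine which form of Consistency can coexist with Scale Invariance and with the following axiom of [4].

**Axiom $2_{tw}$ (Almost Richness).** *A three-way clustering algorithm $c$ is almost rich if*

$$\bigcup_{d \in \mathcal{D}_X} \Sigma(c(d)) = \Pi(X) \tag{3}$$

*and*

$$\text{every } \pi \in \hat\Pi(X) \text{ equals } c(d) \text{ for some } d \in \mathcal{D}_X. \tag{4}$$

Theorem 4 of [4] asserts that Axioms 1, $2_{tw}$ and 3 can be satisfied together. Axioms 1 and 3 apply verbatim to three-way algorithms. Read in this way, Axiom 3 demands something only when $c(d)$ is a partition, so every unweakened extension of Consistency to three-way outputs implies it. Even this minimal demand is too strong.

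**Theorem 2.** *If $n \geq 4$, then no three-way clustering algorithm satisfies Axioms 1 and 3 together with condition (4).*

*Proof.* Suppose that $c$ does, and take distinct objects $x_1, x_2, x_3$. Let $\pi$ and $\rho$ be the partitions whose only non-singleton blocks are $\{x_1,x_2\}$ and $\{x_1,x_2,x_3\}$, respectively. Both are non-trivial because $n \geq 4$, so (4) gives $d_1, d_2$ with $c(d_1) = \pi$ and $c(d_2) = \rho$. By Axiom 1, we may assume that the non-zero values of $d_1$ and $d_2$ lie in $[1,t]$ for some $t \geq 1$. For $x \neq y$, put

$$d(x,y) = \begin{cases} 1 & \text{if } x \sim_\pi y, \\ t & \text{if } x \sim_\rho y \text{ and } x \not\sim_\pi y, \\ t^2 & \text{if } x \not\sim_\rho y. \end{cases}$$

Then $d$ is a $\pi$-transformation of $d_1$. It is also a $\rho$-transformation of $t d_2$, whose non-zero values lie in $[t,t^2]$. Axioms 1 and 3 now give $\pi = c(d) = \rho$, a contradiction. $\square$

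**Remark.** *This is Kleinberg's argument that the range of a scale invariant and consistent algorithm is an antichain under refinement [7]. We only observe that it is unaffected by allowing other outputs that are not partitions.*

Hence the restriction to core regions, which appears only inside the proof in [4], has to be part of the statement. We formalize it as follows.

**Axiom $3_{tw}$ (Core Consistency).** *Call $d'$ an $\mathcal{O}$-transformation of $d$ if (1) and (2), with $\sim_{\mathcal{O}}$ in place of $\sim_\pi$, hold for all $x,y \in Core(\mathcal{O})$. If $\mathcal{O} = c(d)$, $d'$ is an $\mathcal{O}$-transformation of $d$, and $\mathcal{O}' = c(d')$, then*

$$x \sim_{\mathcal{O}} y \iff x \sim_{\mathcal{O}'} y \qquad \text{for all } x,y \in Core(\mathcal{O}) \cap Core(\mathcal{O}'). \tag{5}$$

That is, after a transformation the algorithm may withdraw a decision about a pair, but it may not reverse it. Distances that involve an object outside $Core(\mathcal{O})$ may change arbitrarily; constraining them would only make the axiom easier to satisfy. A related idea is due to Cohen-Addad, Kanade and Mallmann-Trenn [5], who require Consistency only when the appropriate number of clusters stays the same.

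The axiom meets the criterion set in [4] for an acceptable weakening, namely that nothing changes for hard clustering.

**Proposition 1.** *A hard clustering algorithm satisfies Axiom $3_{tw}$ iff it satisfies Axiom 3.*

*Proof.* Every output has $Core(\mathcal{O}) = X$. So the two notions of transformation coincide, and (5) says that the two partitions are equal. $\square$

Our construction uses a separation condition that goes back at least to Epter et al. [6]. Its name is taken from Ackerman and Dasgupta [1].

**Definition 2.** A partition $\pi$ is *perfect* for $d$ if $d(x,y) < d(u,v)$ whenever $x \sim_\pi y$ and $u \not\sim_\pi v$. Let $P(d)$ be the set of non-trivial partitions that are perfect for $d$, and define

$$c^*(d) = \begin{cases} \pi & \text{if } P(d) = \{\pi\}, \\ \mathcal{O}_v & \text{if } |P(d)| \neq 1. \end{cases}$$

The next theorem is the corrected existence result.

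**Theorem 3.** *For every $n \geq 2$, the three-way clustering algorithm $c^*$ satisfies Axioms 1, $2_{tw}$ and $3_{tw}$.*

*Proof.* Scale Invariance holds because $P(\alpha d) = P(d)$.

For Almost Richness, take any $\pi \in \Pi(X)$. For $x \neq y$, let $d_\pi(x,y)$ be $1$ if $x \sim_\pi y$ and $2$ otherwise. Then $\pi$ is perfect for $d_\pi$. Any $\rho \in P(d_\pi)$ joins some pair of distinct objects and separates some pair. Hence all its joined pairs of distinct objects have distance $1$ and all its separated pairs have distance $2$, that is, $\rho = \pi$. So $c^*(d_\pi) = \pi$ for non-trivial $\pi$, which gives (4), and $c^*(d_\pi) = \mathcal{O}_v$ for trivial $\pi$, which gives (3).

For Core Consistency, let $d'$ be a $c^*(d)$-transformation of $d$. If either output is $\mathcal{O}_v$, there is no pair to check. Otherwise $P(d) = \{\pi\}$ and $P(d') = \{\pi'\}$. Whenever $x \sim_\pi y$ and $u \not\sim_\pi v$, we have

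$$d'(x,y) \leq d(x,y) < d(u,v) \leq d'(u,v). \tag{6}$$

Thus $\pi \in P(d')$, and so $\pi' = \pi$. $\square$

**Remark.** *Two-valued distances are the standard witnesses for richness and are also used in [4]. The fact that separation conditions survive Kleinberg's transformations is used by Kłopotek and Kłopotek [8]. It also underlies the separation methods of Kuroda et al. [9], the closest construction we know, which return all well-separated clusters as a hierarchy. The step added here is to return a separated partition only when it is unique, and to abstain otherwise.*

The same algorithm proves the verbatim statement in all the cases not excluded by Theorem 2.

**Corollary 1.** *Some three-way clustering algorithm satisfies Axioms 1, $2_{tw}$ and 3 iff $n \leq 3$.*

*Proof.* By Theorems 2 and 3, it suffices to check Axiom 3 for $c^*$ when $n \leq 3$. If $n = 2$, then $c^*$ never returns a partition. If $n = 3$, a non-trivial partition joins exactly one pair, and it is perfect only if this pair is strictly the closest. Hence $|P(d')| \leq 1$ for all $d'$. If $c^*(d) = \pi$ and $d'$ is a $\pi$-transformation of $d$, then (6) gives $\pi \in P(d')$, so $c^*(d') = \pi$. $\square$

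Since Consistency involves two outputs, the restriction to core regions could also refer to just one of them. Neither alternative is satisfiable.

**Proposition 2.** *Let $n \geq 4$. If the intersection in (5) is replaced by $Core(\mathcal{O})$ alone, or by $Core(\mathcal{O}')$ alone, then the resulting axiom is incompatible with Axioms 1 and $2_{tw}$.*

*Proof.* In the first case, suppose that $\mathcal{O}$ is a partition $\pi$. Then $\sim_{\mathcal{O}'}$ and $\sim_\pi$ agree on all of $X \times X$, so $\mathcal{O}' = \pi$. Thus Axiom 3 holds, and Theorem 2 applies.

In the second case, use (3) to choose $\mathcal{O} = c(d)$ with $\{X\} \in \Sigma(\mathcal{O})$. Some cluster of $\mathcal{O}$ covers $X$, so all other cores are empty and (2) imposes no condition. Hence, for any $d' \in \mathcal{D}_X$, the function $\alpha d'$ is an $\mathcal{O}$-transformation of $d$ when $\alpha > 0$ is small enough. By Axiom 1, every partition $\pi$ returned by $c$ then has $\sim_\pi$ equal to $\sim_{\mathcal{O}}$. So $c$ returns at most one partition, contrary to (4). $\square$

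Finally, $c^*$ can be evaluated without enumerating partitions.

**Proposition 3.** *The clustering $c^*(d)$ can be computed in $O(n^2 \log n)$ operations.*

*Proof.* A partition $\pi$ belongs to $P(d)$ iff $\sim_\pi$ is the relation $d(x,y) \leq r$ for some value $r$ of $d$ with $0 < r < \max d$. For the forward implication, take $r$ to be the largest distance within a block; the converse is immediate.

Sort the pairs of distinct objects by distance and insert them in this order as edges of a graph on $X$. Maintain the connected components $K$ and the sum $\sum_K \binom{|K|}{2}$. This takes fewer than $n$ merges, each of cost $O(n)$. Once all pairs of distance at most $r$ are inserted, the relation $d(x,y) \leq r$ is an equivalence iff the number of edges equals this sum. If exactly one value $r < \max d$ passes the test, return the components at that value. Otherwise, return $\mathcal{O}_v$. $\square$

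We can now compare the two constructions. The one in [4] needs two averaged quality scores, a dominance order, an enumeration of $\Pi(X)$, and a conversion of the resulting set of partitions into a three-way clustering. The algorithm $c^*$ needs none of these, and its consistency is the single line (6). On the other hand, $c^*$ is an existence witness rather than a practical method, since it abstains completely whenever $d$ has no non-trivial perfect partition or more than one.

## 4 Conclusion

We have shown that the existence theorem of [4] fails for four or more objects if Consistency is left unweakened. It holds on every finite set, with a short proof and a polynomial-time algorithm, if Consistency is required for the pairs on which both outputs take a decision.

Theorem 2 also bears on an open problem of [4], which asks for a scale invariant and consistent algorithm that attains every non-trivial three-way clustering. Such an algorithm would satisfy (4), so under Axiom 3 none exists for $n \geq 4$.

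We leave the following questions open:

- Which families of three-way clusterings are the range of an algorithm satisfying Axioms 1 and $3_{tw}$?
- How large can the core regions be on typical inputs, for an efficient algorithm satisfying Axioms 1, $2_{tw}$ and $3_{tw}$?
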